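# The Price of Rationality: Sharp Subexponential Rates for Online Stackelberg Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online leader-follower games in which a myopic follower with unknown rewards plays a quantal response with rationality parameter $\eta$. Known guarantees for the leader are exponential in $\eta$, or are polynomials whose degree depends on the number of follower actions. We determine the true cost. For games with $m$ leader actions and $n$ follower actions, we give an explicit exponent $\Lambda(m,n,\eta)$ such that the minimax sample complexity is $e^{\Theta(\Lambda)}$ for all $m,n,\eta$, up to factors polynomial in $m$, $n$ and $\log\eta$. In large games,

$$\Lambda\asymp\min\{\eta,\ (\eta^2\log m\log n)^{1/3}\}.$$

The price of rationality is therefore subexponential, and the power $2/3$ is exact. The main tool is a design inequality: a fixed grid of sparse commitments controls the error of a response model at every commitment. Occasional probes from this grid give $\sqrt T$ regret with a subexponential constant in Markov games with general function approximation. We also show that planning greedily for an estimated model can require $e^{\Omega(\eta)}$ episodes, and that the subexponential factor cannot be traded for a subexponential additive term.

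## 1 Introduction

In a Stackelberg game, a *leader* commits to a randomized policy, and a *follower* responds to that commitment. A leader who does not know the follower's rewards must learn from his actions. Against an exact best responder, this can take exponentially many rounds in the number of actions (Peng et al., 2019).

Bounded rationality is the standard way around this barrier. A quantal follower plays every action with positive probability, so his choices reveal cardinal information about his rewards (Wu et al., 2022). Chen et al. (2023) used this to obtain sublinear regret in Markov Stackelberg games (MSGs). The *Planning after Estimation* (PES) algorithm of Anonymous (n.d.), which is our starting point, obtains $\sqrt T$ regret from a single unconstrained objective.

These bounds contain a factor $e^{\Omega(\eta)}$, where $\eta$ measures the follower's rationality. The factor looks natural, since an action can have probability $e^{-\eta}$. Zhang (2026) recently replaced it by an additive polynomial whose degree depends on the number of follower actions, and showed that no fixed degree suffices. This leaves the basic question about the model unanswered:

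*How many interactions does a leader need, as a function of the size of the game and the rationality of the follower?*

We answer this question up to polynomial factors and a universal constant in the exponent. For all $m,n,\eta$, the sample complexity of $m\times n$ games is $e^{\Theta(\Lambda)}$, with $\Lambda$ defined in (3.2) (Theorem 2). Table 1 evaluates $\Lambda$ for square games. Learning takes polynomially many rounds exactly when $\eta=O(\log n)$. Exponential growth in $\eta$ ends at $\eta\asymp\log^2n$, and the cost becomes exponential in $n$ only at $\eta\asymp n^{3/2}$.

| Rationality | Order of $\Lambda(n,n,\eta)$ |
|---|---|
| $\eta\le\log^2 n$ | $\eta$ |
| $\log^2n\le\eta\le n^{3/2}$ | $\big(\eta\log(2n^{3/2}/\eta)\big)^{2/3}$ |
| $\eta\ge n^{3/2}$ | $n$ |

*Table 1: The exponent of the sample complexity of $n\times n$ games.*

The power $2/3$ has a simple source. Any commitment can be replaced by an average of $k$ pure actions while moving all follower payoffs by about $k^{-1/2}$. This changes response probabilities by a factor of about $e^{\eta/\sqrt k}$, and there are at most $m^k$ such averages. Balancing $k$ against $\eta/\sqrt k$ gives $\eta^{2/3}$. Our lower bound shows that no adaptive strategy does better.

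The upper bound extends to MSGs with general function approximation (Theorem 1). In $d$-dimensional linear MSGs with any number of states, PES with occasional sparse probes has regret

$$\tilde O(dH^2\sqrt T)\cdot m^{O(1)}\exp\big(O((\eta^2\log m\log n)^{1/3})\big).$$

A change to the algorithm is necessary, because PES itself can have linear regret for $e^{\Omega(\eta)}$ episodes (Theorem 3). The factor $e^{\Theta(\Lambda)}$ must also multiply $\sqrt T$ at all horizons up to $e^{\Omega(\eta)}$ (Theorem 4).

## 2 Related Work

**Online Stackelberg Games.** Letchford et al. (2009), Peng et al. (2019) and Bacchiocchi et al. (2025) learn commitments from exact best responses. For very large $\eta$, we adapt the idea in the last two papers of querying the vertices of estimated best-response regions. For quantal responses, Wu et al. (2022) query pure commitments and pay the inverse of the smallest response probability. Bergerault et al. (2026) use experimental design after a warm-up that is exponential in $\eta$.

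The closest work is Zhang (2026). For linear MSGs with finitely many states, it obtains regret $\tilde O(dH^{3/2}\sqrt T)$ plus a polynomial whose degree depends on $n$, without knowing $\eta$. It uses the fact that an optimal commitment needs at most $n$ actions, and it proves that searching for a good commitment can force linear regret. Its leading term is sharper than ours. We instead determine the exponent of the search cost, using commitments that are much sparser and may be far from optimal.

**Online RL with General Function Approximation.** Our objective follows PES, which builds on Liu et al. (2023). The Bellman loss and its analysis are standard (Jin et al., 2021). We write decoupling coefficients in the ratio form of Xie et al. (2023). Their bounds are eluder-type arguments (Russo & Van Roy, 2013; Liu et al., 2022).

**Nonlinear Bandits and Sparse Approximation.** In logistic bandits, the exponential constant can be moved to an additive term (Faury et al., 2020), and lower bounds hide a favorable region (Dong et al., 2019). Optimism is known to overlook informative actions in other models (Lattimore & Szepesvári, 2017; Rajaraman et al., 2023). Sparse approximation of mixed strategies goes back to Althöfer (1994) and Lipton et al. (2003). We use its discrepancy-based refinement (Lovász et al., 1986; Reis & Rothvoss, 2022). Our lower bound uses an embedding in the style of Kashin (1977).

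## 3 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $a\wedge b=\min\{a,b\}$. The probability simplex in $\mathbb R^m$ is $\Delta_m$, and $Z_k=\Delta_m\cap k^{-1}\mathbb Z^m$. The letters $c,C$ denote positive universal constants that may change between uses, and $\asymp$ denotes equality up to such constants. The notation $\tilde O$ hides logarithmic factors. We set $D_{\rm H}^2(p,\hat p)=1-\sum_b\sqrt{p_b\hat p_b}$, so that $D_{\rm H}^2\le{\rm TV}\le\sqrt2D_{\rm H}$. As usual, we assume measurability and that maxima over function classes are attained.

### 3.1 Leader-Follower Markov Games

**Problem Settings.** The game has state space $\mathcal S$, horizon $H$, a fixed initial state $s_1$, and action sets $[m]$ and $[n]$ with $m,n\ge2$. At step $h$, the transition kernel is $P_h(\cdot|s,a,b)$. The leader's reward is $u_h(s,a,b)\in[0,1]$, and the follower's is $r^\star_h(s,a,b)\in[0,1]$.

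The leader announces a policy $\pi=\{\pi_h:\mathcal S\to\Delta_m\}_{h\in[H]}$. This is the protocol in Section 3.1 of Anonymous (n.d.) and in Zhang (2026). We do not treat commitments that depend on the follower's current action, which Chen et al. (2023) allow.

**Quantal Response Model.** For a matrix $R\in[0,1]^{m\times n}$ with columns $R_b$ and a commitment $x\in\Delta_m$, let

$$\upsilon_R(b|x)=\frac{\exp(\eta\langle x,R_b\rangle)}{\sum_{b'}\exp(\eta\langle x,R_{b'}\rangle)}.$$

The parameter $\eta>0$ is known. Write $r_h(s)$ for the matrix $r_h(s,\cdot,\cdot)$. At state $s_h$, with $x_h=\pi_h(s_h)$, the actions $a_h\sim x_h$ and $b_h\sim\upsilon_{r^\star_h(s_h)}(\cdot|x_h)$ are drawn independently. The leader's value is $J(\pi)=\mathbb E^\pi\sum_hu_h(s_h,a_h,b_h)$, and $J^\star=\max_\pi J(\pi)$.

### 3.2 Online Stackelberg Game

In episode $t$, the leader announces a policy $\tilde\pi^t$. She observes the states, both players' actions and her own rewards. She does not know $u$, $P$ or $r^\star$. Her regret is ${\rm Reg}(T)=\sum_{t\le T}(J^\star-J(\tilde\pi^t))$.

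### 3.3 The Exponent

For $1\le j\le n$, let ${\rm disc}(j)=\min\{j,\sqrt{j\log(en/j)}\}$. For integers $k\ge1$, define

$$G_k=\log\binom{m+k}{k},\qquad \omega_k=\frac{{\rm disc}(k\wedge m\wedge n)}{k}.\tag{3.1}$$

Here $G_k$ measures the size of the grid $Z_k$, and $\omega_k$ measures the payoff error caused by rounding to it. The two exponents in our results are

$$\Lambda=\max_{k\in[n]}\min\{G_k,\eta\omega_k\},\qquad \bar\Lambda=\min_{k\ge1}\,(G_k+\eta\omega_k).\tag{3.2}$$

Put $\Lambda_0=\min\{\eta,(\eta^2\log m\log n)^{1/3}\}$. Lemma 1 shows that $\Lambda\le\bar\Lambda\le C(\log m+\Lambda_0)$ always holds, and that $\Lambda\asymp\Lambda_0$ when $\eta\le\sqrt{m\wedge n}$.

## 4 Algorithm Framework: Planning after Estimation with Probing

### 4.1 A Universal Design for Quantal Responses

Recovering the follower's rewards can take $e^{\Omega(\eta)}$ samples, because some actions are almost never played. The leader only needs to predict responses. The next inequality shows that a fixed set of commitments suffices for this.

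**Proposition 1 (Design Inequality).** *Let $k$ attain $\bar\Lambda$, let $Z=Z_{k+1}$, and let $K=e^{C\bar\Lambda}$ for a large enough $C$. Then $|Z|\le K$, and for all $R,\hat R\in[0,1]^{m\times n}$,*

$$\max_{x\in\Delta_m}D_{\rm H}^2\big(\upsilon_R(\cdot|x),\upsilon_{\hat R}(\cdot|x)\big)\le\frac{K}{|Z|}\sum_{z\in Z}D_{\rm H}^2\big(\upsilon_R(\cdot|z),\upsilon_{\hat R}(\cdot|z)\big).$$

The proof is in Appendix A. The grid need not approximate the responses themselves, since rounding may change a probability by a factor $e^{C\eta\omega_k}$. We use it only to keep the relevant actions visible. Linearity of the log-odds then carries the information back to $x$.

### 4.2 Model Estimation, Greedy Planning and Probing

We use a class $\mathcal R=\prod_h\mathcal R_h$ of follower rewards with values in $[0,1]$. We also use a class $\mathcal U=\prod_h\mathcal U_h$ of leader action-value functions, with $0\le U_h\le H-h+1$ and $U_{H+1}=0$. Define

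$$W_h^{U,r}(s)=\max_{x\in\Delta_m}\sum_{a,b}x_a\,\upsilon_{r_h(s)}(b|x)\,U_h(s,a,b),\qquad\mathbb T_h^rU=u_h+P_hW_{h+1}^{U,r}.$$

The *greedy policy* of $(U,r)$ attains this maximum at every $(h,s)$.

**Estimate the Response Model.** Let $L_{h,1}^t(r)$ be the negative log-likelihood $-\sum_{i<t}\log\upsilon_{r_h(s_h^i)}(b_h^i|x_h^i)$ minus its infimum over $\mathcal R_h$.

**Estimate the Value Function.** With $y_h^i=u_h^i+W_{h+1}^{U,r}(s_{h+1}^i)$, let

$$L_{h,2}^t(U,r)=\frac1{H^2}\Big[\sum_{i<t}\big(U_h(s_h^i,a_h^i,b_h^i)-y_h^i\big)^2-\inf_{U'\in\mathcal U_h}\sum_{i<t}\big(U'(s_h^i,a_h^i,b_h^i)-y_h^i\big)^2\Big].$$

> **Algorithm 1** PES with Probing (parameters $\beta,\eta_2,\gamma$)
>
> For $t=1,\dots,T$:
>
> 1. Choose $(U^t,r^t)\in\mathcal U\times\mathcal R$ maximizing
> $$W_1^{U,r}(s_1)-H^2\sum_h\big(L^t_{h,1}(r)-\beta\big)_+-\eta_2\sum_hL^t_{h,2}(U,r).$$
> 2. Let $\pi^t$ be the greedy policy of $(U^t,r^t)$, and set $\tilde\pi^t=\pi^t$.
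> 3. With probability $\gamma$, draw $h\in[H]$ and $z\in Z$ uniformly, and reset $\tilde\pi^t_h(s)=z$ for all $s$.
> 4. Announce $\tilde\pi^t$ and record the trajectory.

**Comparison with PES.** There are two changes. The first is the probe, which only requires drawing a random composition of $k+1$ into $m$ parts. The second is the hinge on the likelihood, which keeps the response model accurate enough for rare probes to suffice. The objective remains unconstrained. As in PES, the optimization steps may be nonconvex, and we make no claim about running time.

## 5 Regret Analysis for PES with Probing

### 5.1 General Function Approximation

**Assumption 1 (Realizability).** $r^\star\in\mathcal R$.

**Assumption 2 (Completeness).** $\mathbb T_h^rU\in\mathcal U_h$ for all $h$, $U\in\mathcal U$ and $r\in\mathcal R$.

By backward induction, the optimal action-value function $U^\star$ lies in $\mathcal U$, and $W_1^{U^\star,r^\star}(s_1)=J^\star$. Let $\mathcal N$ bound the sup-norm covering numbers of all $\mathcal R_h$ and $\mathcal U_h$ at scale $1/(T(1+\eta))$.

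**Definition 1 (Decoupling Coefficient).** For a class $\mathcal F$ of $[-1,1]$-valued functions, a set $\varrho$ of distributions and $\alpha\in\{1,2\}$, let

$${\rm dc}_\alpha(\mathcal F,\varrho)=\sup_{f^t\in\mathcal F,\ \rho^t\in\varrho}\ \sum_{t=1}^T\frac{|\mathbb E_{\rho^t}f^t|^\alpha}{1+\sum_{i<t}\mathbb E_{\rho^i}|f^t|^\alpha}.$$

Let $d_1,d_2,d_3\ge1$ bound the following coefficients for every $h$, where the laws range over all leader policies.

- **Bellman error.** $d_1$ bounds ${\rm dc}_2$ of the functions $\mathcal E_h^{U,r}=(U_h-\mathbb T_h^rU)/H$ under the laws of $(s_h,a_h,b_h)$.
- **Log-odds error.** $d_2$ bounds ${\rm dc}_2$ of
$$f_h^r(s,x,b,b')=1\wedge\eta\big|\langle x,(r_h-r_h^\star)(s,\cdot,b)-(r_h-r_h^\star)(s,\cdot,b')\rangle\big|$$
under the laws of $(s_h,x_h,b_h,b_h')$. Here $b_h'$ is a conditionally independent copy of $b_h$.
- **State shift.** Let $D_h^r(s,x)=D^2_{\rm H}(\upsilon_{r^\star_h(s)}(\cdot|x),\upsilon_{r_h(s)}(\cdot|x))$. Then $d_3$ bounds ${\rm dc}_1$ of $F_h^r(s)=\max_xD_h^r(s,x)$ under the laws of $s_h$.

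The first two play the roles of the two coefficients in the analysis of PES. The third is an additional requirement.

### 5.2 Bounds for the Decoupling Coefficients

An MSG is *linear* if $u_h=\phi^\top\varphi_h$, $r_h^\star=\phi^\top\theta_h^\star$ and $P_h=\phi^\top\mu_h$ for a known feature map $\phi(s,a,b)\in\mathbb R^d$. We use the normalization $\|\phi\|_2\le1$, $\|\varphi_h\|_2,\|\theta_h^\star\|_2\le\sqrt d$ and $\|\int V\,d\mu_h\|_2\le\sqrt d\|V\|_\infty$. Tabular games are linear with $d=|\mathcal S|mn$.

**Proposition 2.** *In a linear MSG, let $\mathcal R_h$ and $\mathcal U_h$ consist of the linear functions with the prescribed ranges and with coefficient norms at most $\sqrt d$ and $(H-h+1)\sqrt d$, respectively. Then Assumptions 1 and 2 hold, and $d_1,d_2,d_3,\log\mathcal N$ can all be taken at most $Cd\log^2(2dHT(1+\eta))$.*

### 5.3 Theoretical Guarantee

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. For $\delta\in(0,1)$, set*

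$$\beta=C\log(2HT\mathcal N/\delta),\qquad\eta_2=H\sqrt{d_1/(\beta T)},\qquad\gamma=\tfrac12\wedge H\sqrt{Kd_3\beta/T}.$$

*With probability at least $1-\delta$, Algorithm 1 satisfies*

$${\rm Reg}(T)\le CH^2\sqrt{(d_1+d_2+Kd_3)\,\beta T},\qquad K\le m^C\exp\big(C(\eta^2\log m\log n)^{1/3}\big).$$

The proof is in Appendix B and has three steps.

**Step 1.** The objective makes $(U^t,r^t)$ optimistic up to its Bellman loss, and it keeps the likelihood loss of $r^t$ below $3\beta$.

**Step 2.** The response error splits into a first-order term and a squared Hellinger term. The first involves only actions that the true follower plays, so ordinary episodes control it with no exponential factor.

**Step 3.** Proposition 1 lets the probes control the second term. Because that term is quadratic, its total scales as $K/\gamma$. Balancing this against the cost $\gamma T$ of probing gives $\sqrt{KT}$.

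## 6 Case Study: The Minimax Complexity of Matrix Games

Now let $H=1$, so that a game is a pair of $m\times n$ matrices. Let $T_\epsilon(m,n,\eta)$ be the least positive number of rounds after which some algorithm outputs an $\epsilon$-optimal commitment with probability at least $2/3$ in every such game.

**Theorem 2.** *For all $m,n\ge2$, $\eta>0$ and $\epsilon\in(0,1/4]$,*

$$(mn)^{-C}\,e^{c\Lambda}\ \le\ T_\epsilon(m,n,\eta)\ \le\ \Big(\frac{mn\log(2+\eta)}{\epsilon}\Big)^{C}e^{C\Lambda}.$$

*Moreover, if $\Lambda\ge C\log(mn)$ and $T\le e^{c\Lambda}$, then every algorithm has expected regret at least $T/4$ in some game. The lower bounds hold even when the leader's reward is known.*

The lower bound hides one valuable follower action behind a combination lock. Normally the leader could test one dial at a time by concentrating her commitment on it. We add decoy actions that become attractive whenever she does so. This forces her to guess many dials at once.

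The next result shows that the rate cannot be recovered by a better analysis of PES. Call an algorithm *greedy* for a class of games if each of its commitments is optimal for some game in the class. PES, optimistic planning and posterior sampling are all greedy for the class they are given.

**Theorem 3.** *Let $\eta\ge C$ and $N=\lceil\eta\rceil$. There is a class of $2^N$ games of size $2N\times(N+1)$, with a common leader reward, on which every greedy algorithm has worst-case expected regret at least $T/4$ for all $T\le e^{\eta/32}/8$. On this class, Algorithm 1 has regret $\exp(O((\eta\log\eta)^{2/3}))\,\tilde O(\sqrt T)$.*

Finally, one might hope to pay $e^{O(\Lambda)}$ once and then have a polynomial constant in front of $\sqrt T$. This is impossible.

**Theorem 4.** *Suppose $\Lambda=\Lambda(m,n,\eta)\ge C\log(mn(1+\eta))$, and let $N=\lceil\eta\rceil$. For every $T\le e^{\eta/32}$ and every algorithm, some game of size $2Nm\times Nn$ has*

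$$\mathbb E\,{\rm Reg}(T)\ge\tfrac14\min\{T,\ e^{c\Lambda}\sqrt T\}.$$

If also $\eta\le\sqrt{m\wedge n}$, the enlargement changes $\Lambda$ by at most a constant factor. Theorems 1 and 4 then show that the minimax regret at these sizes and horizons is of order $\min\{T,e^{\Theta(\Lambda)}\sqrt T\}$. In particular, a bound with a polynomial coefficient on $\sqrt T$ needs an additive term $e^{\Omega(\eta)}$ in the worst case, although learning itself is subexponential.

## 7 Conclusion

We determined the exponent of the sample complexity of quantal Stackelberg games for every game size and every level of rationality. In large games it grows as $\eta^{2/3}$, and sparse probing attains the same dependence in Markov games with function approximation. We have not optimized the polynomial factors or the constant in the exponent.

## References

I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra and its Applications*, 199, 1994.

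Anonymous. Exploration in the face of strategic responses: Provable learning of online Stackelberg games. Manuscript under double-blind review, n.d.

F. Bacchiocchi, M. Bollini, M. Castiglioni, A. Marchesi, and N. Gatti. The sample complexity of Stackelberg games. *AISTATS*, 2025.

A. Bergerault, C. Kone, and G. Ramponi. Learning rewards in strategic games. arXiv:2610.21912, 2026.

S. Chen, M. Wang, and Z. Yang. Actions speak what you want: Provably sample-efficient reinforcement learning of the quantal Stackelberg equilibrium from strategic feedbacks. arXiv:2307.14085, 2023.

S. Dong, T. Ma, and B. Van Roy. On the performance of Thompson sampling on logistic bandits. *COLT*, 2019.

L. Faury, M. Abeille, C. Calauzènes, and O. Fercoq. Improved optimistic algorithms for logistic bandits. *ICML*, 2020.

B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 10, 1960.

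C. Jin, Q. Liu, and S. Miryoosefi. Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. *NeurIPS*, 2021.

B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Mathematics of the USSR-Izvestiya*, 11, 1977.

T. Lattimore and C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*, 2017.

J. Letchford, V. Conitzer, and K. Munagala. Learning and approximating the optimal strategy to commit to. *SAGT*, 2009.

R. Lipton, E. Markakis, and A. Mehta. Playing large games using simple strategies. *EC*, 2003.

Q. Liu, A. Chung, C. Szepesvári, and C. Jin. When is partially observable reinforcement learning not scary? *COLT*, 2022.

Z. Liu, M. Lu, W. Xiong, H. Zhong, H. Hu, S. Zhang, S. Zheng, Z. Yang, and Z. Wang. Maximize to explore: One objective function fusing estimation, planning, and exploration. *NeurIPS*, 2023.

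L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, 7, 1986.

B. Peng, W. Shen, P. Tang, and S. Zuo. Learning optimal strategies to commit to. *AAAI*, 2019.

N. Rajaraman, Y. Han, J. Jiao, and K. Ramchandran. Statistical complexity and optimal algorithms for non-linear ridge bandits. arXiv:2302.06025, 2023.

V. Reis and T. Rothvoss. Approximate Carathéodory bounds via discrepancy theory. arXiv:2207.03614, 2022.

D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

J. Spencer. Six standard deviations suffice. *Transactions of the American Mathematical Society*, 289, 1985.

J. Wu, W. Shen, F. Fang, and H. Xu. Inverse game theory for Stackelberg games: The blessing of bounded rationality. *NeurIPS*, 2022.

T. Xie, D. Foster, Y. Bai, N. Jiang, and S. Kakade. The role of coverage in online reinforcement learning. *ICLR*, 2023.

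W. Zhang. Rationality-agnostic reinforcement learning for quantal Stackelberg equilibrium: Minimax regret and adaptation. arXiv:2612.04752, 2026.

## A Technical Lemmas

**Lemma 1 (The exponent).**

1. *$\Lambda\le\eta\wedge G_n$ and $\Lambda\le\bar\Lambda\le C(\log m+\Lambda_0)$.*
2. *If $\eta\omega_n\le G_n$, then $\bar\Lambda\le4\Lambda+2\log(m+1)$. Otherwise $\Lambda=G_n$.*
3. *$\Lambda\asymp\Lambda_0$ when $\eta\le\sqrt{m\wedge n}$, and Table 1 holds.*

*Proof.* The sequence $G_k$ is increasing and subadditive. The sequence $\omega_k$ is nonincreasing, with $\omega_1=1$. Hence $\Lambda\le\eta\wedge G_n$ and

$$\min\{G_k,\eta\omega_k\}\le\Lambda\le\max\{G_k,\eta\omega_k\},\tag{A.1}$$

where the left inequality holds for $k\le n$ and the right for all $k$. To finish part 1, use $G_k\le k\log(m+1)$ and $\omega_k\le1\wedge\sqrt{\log(en)/k}$ at $k=1$ and at $k=\lceil(\eta^2\log n/\log^2m)^{1/3}\rceil$.

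For part 2, suppose $\eta\omega_n\le G_n$, and take the least $k$ with $\eta\omega_k\le G_k$. Then $\bar\Lambda\le2G_k$. Either $k=1$, or $\Lambda\ge G_{k-1}\ge G_k/2$. The other case is immediate.

For part 3, when $k\le m\wedge n$ we have $G_k\asymp k\log(em/k)$ and $\omega_k=1\wedge\sqrt{\log(en/k)/k}$. Apply (A.1) and part 1 with the following choices of $k\in[m\wedge n]$. When $\eta\le\sqrt{m\wedge n}$, take $k\asymp1+\eta/\log m$ if $\eta\le\log m\log n$, and $k\asymp(\eta^2\log n/\log^2m)^{1/3}$ otherwise. For the three rows of Table 1, take $k\asymp\log n$, $k\asymp\eta^{2/3}\log^{-1/3}(2n^{3/2}/\eta)$ and $k=n$. □

**Lemma 2 (Rounding).** *For any $2n$ vectors in $[0,1]^m$, any $x\in\Delta_m$ and any $k\ge1$, there is $y\in Z_k$ with $|\langle v,x-y\rangle|\le C\omega_k$ for each of these vectors $v$.*

*Proof.* We round bit by bit, as in Lovász et al. (1986) and Reis & Rothvoss (2022). We use the following form of Spencer's theorem (Spencer, 1985; Lovász et al., 1986). Any $j$ vectors in $[-1,1]^M$ have a signed sum of sup-norm at most $C\sqrt{j\log(2M/j)}$ if $j\le M$, and at most $C\sqrt M$ if $j>M$.

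Apply this to the columns of the matrix whose rows are the $2n$ given vectors and the all-ones vector, and combine it with the trivial bound $j$. Every nonempty $I\subseteq[m]$ then has signs $\chi\in\{\pm1\}^I$ with discrepancy at most $C\,{\rm disc}(|I|\wedge n)$ in every row. If $|I|$ is even, flipping $|\sum_a\chi_a|/2$ signs makes $\sum_a\chi_a=0$ and at most doubles this bound.

By density, assume that $kx$ has dyadic coordinates. Suppose the current vector is nonnegative, sums to $k$, and has coordinates in $2^{-i}\mathbb Z$ with $i\ge1$. The set $I$ of coordinates that are odd multiples of $2^{-i}$ has even size at most $2^ik\wedge m$. Adding $2^{-i}\chi$ on $I$ preserves nonnegativity and the sum, and removes one bit. Repeating this gives an integer vector $ky$ with

$$k|\langle v,x-y\rangle|\le C\sum_{i\ge1}2^{-i}\,{\rm disc}(2^ik\wedge m\wedge n).$$

If $k\ge m\wedge n$, the right side is $C\,{\rm disc}(m\wedge n)$. Otherwise it is at most $C\sum_i2^{-i}\sqrt{2^ik\log(en/k)}$, while the left side is also at most $k$. Both cases give the claim. □

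For positive distributions $p,\hat p$ on $[n]$, write $g_{bb'}=\log\dfrac{\hat p_b\,p_{b'}}{p_b\,\hat p_{b'}}$.

**Lemma 3 (Log-odds and distances).** *Let $\Psi=\sum_{b,b'}p_b\hat p_{b'}(1\wedge g_{bb'}^2)$. Then $D_{\rm H}^2\le\Psi\le18D_{\rm H}^2$. Moreover, for independent $b,b'\sim p$,*

$${\rm TV}(p,\hat p)\le2\,\mathbb E[1\wedge|g_{bb'}|]+\tfrac83D_{\rm H}^2,\qquad\mathbb E[1\wedge g_{bb'}^2]\le72D_{\rm H}^2.$$

*Proof.* Symmetrizing in $(b,b')$ gives the identity

$$1-\Big(\sum_b\sqrt{p_b\hat p_b}\Big)^2=\sum_{b,b'}p_b\hat p_{b'}\Big(1-\frac1{\cosh(g_{bb'}/2)}\Big).$$

The left side lies between $D_{\rm H}^2$ and $2D_{\rm H}^2$. Also $(1\wedge g^2)/9\le1-1/\cosh(g/2)\le1\wedge g^2$. This proves the first claim.

Let $w_b=\sqrt{\hat p_b/p_b}$ and $y_b=w_b^2\wedge4$, so that $\mathbb E(w_b-1)^2=2D_{\rm H}^2$. Since $w^2-4\le\frac43(w-1)^2$, we have $0\le1-\mathbb Ey_b\le\frac83D_{\rm H}^2$. By Jensen's inequality,

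$${\rm TV}=\mathbb E(1-y_b)_+\le\mathbb E(y_{b'}-y_b)_++1-\mathbb Ey_b\le\tfrac12\mathbb E|y_b-y_{b'}|+\tfrac83D_{\rm H}^2.$$

The second claim follows from $|y_b-y_{b'}|\le4(1\wedge|g_{bb'}|)$. Finally, $1\wedge|\log w^2|\le3|w-1|$ gives $1\wedge|g_{bb'}|\le3|w_b-1|+3|w_{b'}-1|$. Squaring and taking expectations proves the last claim. □

**Proof of Proposition 1.** Write $p(x)$ and $\hat p(x)$ for the two responses. Fix $x$, and take $y\in Z_k$ from Lemma 2 for the columns of $R$ and $\hat R$. With $e_a$ the standard basis vectors, define $m$ distinct grid points

$$z_a=\frac{ky+e_a}{k+1}\in Z.$$

Since $\omega_k\ge1/k$, every follower payoff at $z_a$ is within $C\omega_k$ of its value at $x$, under both matrices. Therefore, for all $a,b,b'$,

$$p_b(x)\hat p_{b'}(x)\le e^{C\eta\omega_k}\,p_b(z_a)\hat p_{b'}(z_a).$$

The vector $w=(k+1)x-ky$ satisfies $x=\sum_aw_az_a$ and $\|w\|_1\le2k+1$. Each $g_{bb'}$ is linear in the commitment, so

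$$1\wedge g_{bb'}(x)^2\le(2k+1)^2\sum_a\big(1\wedge g_{bb'}(z_a)^2\big).$$

Combining these bounds gives $\Psi(x)\le(2k+1)^2e^{C\eta\omega_k}\sum_{z\in Z}\Psi(z)$. We conclude with Lemma 3, using $|Z|\le me^{G_k}\le e^{2G_k}$ and $k+1\le e^{G_k}$. □

Let $\mathbb E_i$ denote expectation given the episodes before $i$. It averages over the probe in episode $i$.

**Lemma 4 (Concentration).** *With probability at least $1-\delta/2$, for all $t,h,U,r$, we have $L^t_{h,1}(r^\star)\le\beta$, $L^t_{h,2}(U^\star,r^\star)\le\beta$, and*

$$\sum_{i<t}\mathbb E_iD_h^r(s_h^i,x_h^i)\le L^t_{h,1}(r)+\beta,\qquad\frac12\sum_{i<t}\mathbb E_i\,\mathcal E_h^{U,r}(s_h^i,a_h^i,b_h^i)^2\le L^t_{h,2}(U,r)+\beta.$$

*Proof.* Fix $h$ and $r$. The square root of the likelihood ratio in episode $i$ has conditional mean $1-\mathbb E_iD_h^r\le\exp(-\mathbb E_iD_h^r)$. Hence the exponential of

$$\sum_{i<t}\mathbb E_iD_h^r-\tfrac12\big(L^t_{h,1}(r)-L^t_{h,1}(r^\star)\big)\tag{A.2}$$

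is a supermartingale.

Also fix $U$ and $U'\in\mathcal U_h$. Let $X_i=H^{-2}[(U'-y_h^i)^2-(\mathbb T_h^rU-y_h^i)^2]$, evaluated at the data of episode $i$. Then $|X_i|\le1$, $\mathbb E_iX_i=H^{-2}\mathbb E_i(U'-\mathbb T^r_hU)^2$ and $\mathbb E_iX_i^2\le4\mathbb E_iX_i$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ shows that the exponential of

$$\tfrac18\sum_{i<t}\big(\tfrac12\mathbb E_iX_i-X_i\big)\tag{A.3}$$

is a supermartingale.

Replacing $r_h,r_{h+1},U',U_{h+1}$ by their nearest net points changes log-probabilities by at most $2/T$. It changes $U'/H$ and $W_{h+1}^{U,r}/H$ by $O(1/T)$. Thus it changes (A.2) and (A.3) by $O(1)$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$ both are at most $\beta/8$ for all choices.

The claims about $L_{h,1}^t$ follow because its infimum is zero. Completeness gives $L^t_{h,2}(U,r)\ge\sum_iX_i$ when $U'=U_h$. Finally, $L^t_{h,2}(U^\star,r^\star)=\sup_{U'}(-\sum_iX_i)\le\beta$, where $X_i$ is formed with $(U^\star,r^\star)$. □

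## B Proof of Theorem 1

We may assume $T\ge\max\{d_1,4H^2Kd_3\beta\}$, since otherwise the bound exceeds $HT$. Then $\eta_2\le H$ and $\gamma=H\sqrt{Kd_3\beta/T}\le1/2$. Work on the event of Lemma 4. A superscript $t$ denotes evaluation at $(U^t,r^t)$.

Comparing the objective at $(U^t,r^t)$ and at $(U^\star,r^\star)$ gives

$$J^\star-W_1^t(s_1)\le\eta_2H\beta-H^2\sum_h\big(L^t_{h,1}(r^t)-\beta\big)_+-\eta_2\sum_hL^t_{h,2}(U^t,r^t).\tag{B.1}$$

The left side is at least $-H$, and $L^t_{h,2}\ge0$. Hence $L^t_{h,1}(r^t)\le3\beta$ and $\sum_{i<t}\mathbb E_iD_h^t\le4\beta$.

Episode $i$ follows $\pi^i$ with probability at least $1/2$. With probability $\gamma/H$ it probes at step $h$. The follower is myopic, so that probe leaves the law of $s_h$ unchanged. Lemma 3 and Proposition 1 therefore give, respectively,

$$\sum_{i<t}\mathbb E^{\pi^i}(f_h^t)^2\le C\beta,\qquad\sum_{i<t}\mathbb E^{\pi^i}F_h^t\le4HK\beta/\gamma.\tag{B.2}$$

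Since $\pi^t$ is greedy, $W_h^t(s_h)$ exceeds $\mathbb E^{\pi^t}[U_h^t\mid s_h]$ by at most $H$ times the total variation error of the response. Also $U_h^t=u_h+P_hW_{h+1}^t+H\mathcal E_h^t$. Telescoping and applying Lemma 3,

$$W_1^t(s_1)-J(\pi^t)\le H\sum_h\mathbb E^{\pi^t}\big[\mathcal E_h^t+2f_h^t+\tfrac83F_h^t\big].\tag{B.3}$$

Definition 1, (B.2) and the Cauchy–Schwarz inequality give

$$\sum_t\mathbb E^{\pi^t}f_h^t\le C\sqrt{d_2\beta T},\qquad\sum_t\mathbb E^{\pi^t}F_h^t\le5d_3HK\beta/\gamma.$$

For the Bellman term, put $S_h^t=\sum_{i<t}\mathbb E^{\pi^i}(\mathcal E_h^t)^2$. Then

$$H\sum_t\mathbb E^{\pi^t}\mathcal E_h^t\le H\sqrt{d_1\sum_t(1+S_h^t)}\le\frac{\eta_2}4\sum_t(1+S_h^t)+\frac{H^2d_1}{\eta_2}.$$

Lemma 4 gives $L^t_{h,2}(U^t,r^t)\ge S_h^t/4-\beta$. The terms $S_h^t$ thus cancel when we add (B.1) and (B.3) and sum over $t$.

By a Chernoff bound, with probability at least $1-\delta/2$ there are at most $2\gamma T+\beta$ probes. Each costs at most $H$. Altogether,

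$${\rm Reg}(T)\le C\Big(\eta_2H\beta T+\frac{H^3d_1}{\eta_2}+H^2\sqrt{d_2\beta T}+\frac{H^3Kd_3\beta}{\gamma}+H\gamma T+H\beta\Big).$$

Substituting $\eta_2$ and $\gamma$ proves the regret bound. Lemma 1 gives the bound on $K$. □

## C Proof of Decoupling Coefficient Bounds

**Lemma 5.** *Let $v_t,w_t\in\mathbb R^d$ satisfy $\|v_t\|_2\le1$ and $\|w_t\|_2\le B$, where $B\ge1$. Put $f_{ti}=1\wedge|\langle v_i,w_t\rangle|$. For $\alpha\in\{1,2\}$,*

$$\sum_{t\le T}\frac{f_{tt}^\alpha}{1+\sum_{i<t}f_{ti}^\alpha}\le Cd\log^2(2TB).$$

*Proof.* Fix $y\in[1/T,1]$, and let $I$ be the set of indices whose summand is at least $y$. For $t\in I$, the vector $w_t'=w_t/f_{tt}$ satisfies $\|w'_t\|_2\le TB$, $|\langle v_t,w_t'\rangle|\ge1$ and

$$\sum_{i<t}\big(1\wedge\langle v_i,w_t'\rangle^2\big)\le\sum_{i<t}(f_{ti}/f_{tt})^\alpha\le1/y.$$

Keep each index of $I$ independently with probability $y/4$. Call $t$ *good* if it is kept and the left sum, restricted to kept indices, is less than $1$. By Markov's inequality, the expected number of good indices is at least $3y|I|/16$.

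Let $\Sigma_t=(TB)^{-2}{\rm Id}+\sum_{i<t,\ i\text{ kept}}v_iv_i^\top$. For a good $t$, no truncation occurs in the restricted sum, so $\|w_t'\|_{\Sigma_t}^2\le2$. Hence $\|v_t\|^2_{\Sigma_t^{-1}}\ge1/2$, and adding $v_tv_t^\top$ multiplies the determinant by at least $3/2$. The determinant grows by at most $(1+T^3B^2)^d$ in total. Therefore $|I|\le Cd\log(2TB)/y$. Integrating over $y$ finishes the proof, since the range $y<1/T$ contributes at most $1$. □

**Proof of Proposition 2.** We have $\mathbb T_h^rU=\phi^\top(\varphi_h+\int W_{h+1}^{U,r}d\mu_h)$, which has the required norm and range. Realizability is immediate, and the covering bound is the usual volume bound.

For $d_1$, the residuals are linear in $\phi$. Apply Lemma 5 with $v_i=\mathbb E_{\rho^i}\phi$, using Jensen's inequality in the denominator.

For $d_3$ and $h>1$, we have

$$\mathbb E^{\pi}F(s_h)=\Big\langle\mathbb E^\pi\phi(s_{h-1},a_{h-1},b_{h-1}),\int F\,d\mu_{h-1}\Big\rangle\in[0,1].$$

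Apply Lemma 5 with $\alpha=1$. For $h=1$ the state is fixed, and the lemma applies in dimension one.

For $d_2$, write $f_h^r=1\wedge|\langle v,w\rangle|$ with $v=\frac12\sum_ax_a(\phi(s,a,b)-\phi(s,a,b'))$ and $w=2\eta(\theta_h-\theta_h^\star)$. Given fixed sequences $f^t,\rho^t$, draw one point independently from each $\rho^t$ and apply Lemma 5. Then take expectations, using $(\mathbb EX)^2/\mathbb EY\le\mathbb E[X^2/Y]$ for $Y>0$. □

## D Proof of Theorem 2

### D.1 Upper Bound

Let $R$ be the follower's matrix, let $p=\upsilon_R$, and put $\epsilon_1=\epsilon/(8mn)$. We first find, with probability at least $5/6$, a model $\hat p=\upsilon_{\hat R}$ such that

$$\max_x{\rm TV}(p(x),\hat p(x))\le\epsilon_1.\tag{D.1}$$

**Case $\eta\omega_n\le G_n$.** Estimate $p(z)$ at every $z\in Z$ to total variation accuracy $\epsilon_1^2/(4K)$. Choose any $\hat R\in[0,1]^{m\times n}$ that fits all estimates to this accuracy. Proposition 1 gives $D_{\rm H}^2\le\epsilon_1^2/2$ everywhere, which implies (D.1). This takes $(Kn/\epsilon_1)^C$ rounds, which is within the claimed bound by Lemma 1(2).

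**Case $\eta\omega_n>G_n$.** Here $\Lambda=G_n$. Put $\epsilon_2=\epsilon_1/(2n)$, $\epsilon_3=\epsilon_2^2/(4n)$ and $\epsilon_4=\epsilon_3/(8n)$.

For a candidate $\hat R$, let $P_b\subseteq\Delta_m$ be the polytope on which $b$ is a best response. For each $b'\ne b$, split $P_b$ into the two closed polytopes on which $\hat p_{b'}/\hat p_b\le\epsilon_2$ and $\hat p_{b'}/\hat p_b\ge\epsilon_2$. Let $V(\hat R)$ be the set of all their vertices. Each polytope is defined by $m+n$ inequalities in dimension $m-1$, so

$$|V(\hat R)|\le2n^2\binom{m+n}{m-1}\le2n^2m\,e^{\Lambda}.$$

*If $\|p-\hat p\|_\infty\le\epsilon_3$ on $V(\hat R)$, then (D.1) holds.* To see this, note that the odds $O=p_{b'}/p_b$ and $\hat O=\hat p_{b'}/\hat p_b$ are log-linear. On $P_b$ we have $\hat p_b\ge1/n$ and $\hat O\le1$. Hence $|O-\hat O|\le4n\epsilon_3=\epsilon_2^2$ at the vertices of both pieces. On the first piece, $O\le2\epsilon_2$ at the vertices and thus everywhere. On the second, $O/\hat O\in[1-\epsilon_2,1+\epsilon_2]$ at the vertices and thus everywhere. So $|O-\hat O|\le2\epsilon_2$ on $P_b$ for every $b'$. Normalizing the vectors of odds gives ${\rm TV}\le2n\epsilon_2=\epsilon_1$.

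We now run a cutting-plane method, starting from the body $[0,1]^{m\times n}$. Let $\hat R$ be the centroid of the current body. At each $v\in V(\hat R)$, form an empirical distribution $\tilde p(v)$ within $\epsilon_4$ of $p(v)$ in sup-norm. If $\|\tilde p-\hat p\|_\infty\le\epsilon_3/2$ at all these points, stop.

Otherwise, since $\hat p-\tilde p$ sums to zero, some $v,b,b'$ satisfy $\hat p_b-\tilde p_b\ge4\epsilon_4$ and $\tilde p_{b'}-\hat p_{b'}\ge4\epsilon_4$ at $v$. Then $\hat p_b/\hat p_{b'}\ge(1+\epsilon_4)p_b/p_{b'}$, so

$$\langle v,\hat R_b-\hat R_{b'}\rangle\ge\langle v,R_b-R_{b'}\rangle+\epsilon_4/(2\eta).$$

Keep only the matrices $R'$ with $\langle v,R'_b-R'_{b'}\rangle\le\langle v,\hat R_b-\hat R_{b'}\rangle$. Every matrix in the cube within sup-distance $\epsilon_4/(4\eta)$ of $R$ survives. The volume therefore stays at least $(1\wedge\epsilon_4/(4\eta))^{mn}$.

A half-space whose boundary contains the centroid of a convex body holds at most a $1-1/e$ fraction of its volume (Grünbaum, 1960). The method thus stops within $Cmn\log(2+\eta/\epsilon_4)$ iterations. By Hoeffding's inequality and a union bound, $(mn\log(2+\eta)/\epsilon)^Ce^\Lambda$ rounds make all estimates accurate with probability at least $5/6$.

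**The leader's reward.** For each pair $(a,b)$, play a maximizer of $x_a\hat p_b(x)$ for $C\log(mn)/\epsilon_1$ rounds. By (D.1), with probability at least $5/6$ this reveals $u(a,b)$ for every pair with $\max_xx_ap_b(x)\ge3\epsilon_1$. Set the unseen rewards to zero. The resulting estimate of $J$ has uniform error at most $\epsilon_1+3mn\epsilon_1\le\epsilon/2$, so its maximizer is $\epsilon$-optimal. □

### D.2 Locks

We identify a column with the affine function that it defines on the simplex. There are no states in what follows, and $s$ denotes a random secret.

**Definition 2.** A $(\lambda,\Gamma)$-*lock* consists of fixed *decoy* columns $\psi_j$ and a random *key* column $\kappa_s$, all with entries in $[-1,1]$. With $f=\max_j\psi_j$, we require:

- (a) $\max_x(\kappa_s(x)-f(x))=0$ for every $s$.
- (b) $\mathbb P_s\big(\kappa_s(x)>f(x)-\Gamma\big)\le e^{-\lambda}$ for every $x$.

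Duplicating leader actions or decoys preserves both properties.

**Lemma 6.** *For $q\ge1$ and $Q=64q$, there are $\xi_1,\dots,\xi_Q\in\{\pm1\}^q$ such that $\frac1Q\sum_j|\langle\xi_j,v\rangle|\ge\frac14\|v\|_2$ for all $v$. Consequently, every vector of sup-norm at most $1/(4\sqrt q)$ equals $\frac1Q\sum_jt_j\xi_j$ for some $t\in[-1,1]^Q$.*

*Proof.* Take independent uniform sign vectors. For a unit vector $v$, the second and fourth moments give $\mathbb E|\langle\xi,v\rangle|\ge1/\sqrt3$. By symmetrization and contraction, the expected largest shortfall of the empirical mean over unit vectors is at most $2\sqrt{q/Q}=1/4$. Since $1/\sqrt3-1/4>1/4$, some realization works.

The convex set $\{\frac1Q\sum_jt_j\xi_j:t\in[-1,1]^Q\}$ has support function $\frac1Q\sum_j|\langle\xi_j,v\rangle|$. It therefore contains the Euclidean ball of radius $1/4$. □

**Lemma 7.** *Let $\ell,q\ge1$ and $L\ge64$ be integers, and let $\lambda=\frac14\ell q\log L$. There are $(\lambda,\Gamma)$-locks with the following parameters.*

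| | Leader actions | Decoys | $\Gamma$ |
|---|---|---|---|
| Type I | $\ell qL$ | $64q2^\ell$ | $1/(32\sqrt q)$ |
| Type II | $256\ell q$ | $q(L+1)^\ell$ | $1/(16L^2\sqrt q)$ |

*Proof.* Both locks have $N=\ell q$ *dials*, arranged in $\ell$ blocks of size $q$. The secret $s$ is uniform on $[L]^N$.

*Type I.* The leader's actions are pairs $(i,\sigma)\in[N]\times[L]$. Let $w$ be the marginal of $x$ on the dials. Split $v=w-\mathbf 1/N$ into blocks $v^1,\dots,v^\ell$. For each $j\in[Q]$ and $\chi\in\{\pm1\}^\ell$, introduce the decoy $\frac12\sum_\alpha\chi_\alpha\langle\xi_j,v^\alpha\rangle$. Its absolute value is at most $\frac12\|v\|_1\le1$.

Put $\tau=1/(8\sqrt q)$. Lemma 6 gives

$$f(x)=\tfrac12\max_j\sum_\alpha|\langle\xi_j,v^\alpha\rangle|\ge\tfrac18\sum_\alpha\|v^\alpha\|_2\ge\tau\|v\|_1.$$

The key is $\kappa_s(x)=\tau(\sum_ix_{i,s_i}-1)$. We have $\kappa_s\le0\le f$, with equality when $x$ is uniform on the pairs $(i,s_i)$. This proves (a).

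For (b), let $Y_i=x_{i,s_i}/w_i$, with $Y_i=0$ if $w_i=0$. Then

$$\kappa_s(x)-f(x)\le\tau\Big(\sum_iw_iY_i-1-\|v\|_1\Big)\le\tau\Big(\frac1N\sum_iY_i-1\Big).$$

The events $\{Y_i>1/2\}$ are independent, and each has probability at most $1/L$. At least half of them occur with probability at most $2^NL^{-N/2}\le e^{-\lambda}$. Otherwise the right side is at most $-\tau/4=-\Gamma$.

*Type II.* The leader's actions are triples $(\alpha,j,\chi)\in[\ell]\times[Q]\times\{\pm1\}^2$. For each dial $(\alpha,i)\in[\ell]\times[q]$, define

$$z_{\alpha i}(x)=\ell\sum_{j,\chi}x_{\alpha,j,\chi}\,\xi_j(i)\,\chi\in\mathbb R^2.$$

Let $o_1,\dots,o_L$ be equally spaced unit vectors in the plane, and put $\tau=1/(4\sqrt q)$. Set $\phi_0=0$ and $\phi_\sigma(z)=\langle o_\sigma,z\rangle-\tau$ for $\sigma\in[L]$. Let $\Phi=\max_{0\le\sigma\le L}\phi_\sigma$. The decoys and the key are

$$\psi_{i,\sigma}=\frac1{2\ell}\sum_\alpha\phi_{\sigma_\alpha}(z_{\alpha i})\quad\big(i\in[q],\ \sigma\in\{0,\dots,L\}^\ell\big),\qquad\kappa_s=\frac1{2N}\sum_{\alpha,i}\phi_{s_{\alpha i}}(z_{\alpha i}).$$

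Since $\sum_\alpha\|z_{\alpha i}\|_2\le\sqrt2\,\ell$, these functions take values in $[-1,1]$. Bounding the maximum over $i$ below by the average gives

$$f-\kappa_s\ge\frac1{2N}\sum_{\alpha,i}\big(\Phi-\phi_{s_{\alpha i}}\big)(z_{\alpha i})\ge0.\tag{D.2}$$

Let $(\alpha,j)$ be uniform. By the second part of Lemma 6, we can choose the conditional means of the two coordinates of $\chi$ so that $z_{\alpha i}=\tau o_{s_{\alpha i}}$ for every dial. At this commitment $f=\kappa_s=0$, which proves (a).

For (b), we claim that for every $z$, all but at most two $\sigma\in[L]$ satisfy $\Phi(z)-\phi_\sigma(z)\ge\tau/L^2$. If $\|z\|_2\le\tau/2$, compare with $\phi_0$. Otherwise some $o_\sigma$ makes an angle at most $\pi/L$ with $z$, while all but two make an angle at least $2\pi/L$. The claim follows from $\cos(\pi/L)-\cos(2\pi/L)\ge6/L^2$.

The secret takes an exceptional value on at least half of the dials with probability at most $2^N(2/L)^{N/2}\le e^{-\lambda}$. Otherwise (D.2) gives $f-\kappa_s\ge\tau/(4L^2)=\Gamma$. □

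**Lemma 8.** *If $\Lambda\ge C\log(mn)$, there is a lock with $m$ leader actions and $n-1$ decoys such that $\lambda\ge c\Lambda$, $\eta\Gamma\ge c\Lambda$ and $\Gamma\le1$.*

*Proof.* Let $k\le n$ attain $\Lambda$. Since $\Lambda\le G_k\le k\log(m+1)\wedge m\log(n+1)$, we have $k,m\ge256$. By duplication, it suffices to find a lock of at most the stated size with $\lambda\ge cG_k$ and $\Gamma\ge c\omega_k$.

Suppose first that $k\le2^{18}m$. Replacing $k$ by $k\wedge m$ reduces $G_k$ by at most a constant factor and does not reduce $\omega_k$. So assume $k\le m$. Use Type I with

$$k'=\lfloor k/256\rfloor,\quad\ell=k'\wedge\lfloor\log_2(2n/k)\rfloor,\quad q=\lfloor k'/\ell\rfloor,\quad L=\lfloor m/k'\rfloor.$$

There are at most $m$ leader actions and at most $n/2$ decoys. Since $\ell q\ge k'/2$, we get $\lambda\ge ck\log(em/k)\ge cG_k$. Also $\Gamma\ge c\sqrt{\ell/k'}\ge c\omega_k$.

Now suppose that $M=k/m>2^{18}$. Use Type II with

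$$k'=\lfloor m/256\rfloor,\quad L=\lfloor M^{1/3}\rfloor,\quad\ell=k'\wedge\Big\lfloor\frac{\log(n/m)}{\log(L+1)}\Big\rfloor,\quad q=\lfloor k'/\ell\rfloor.$$

Here $\ell\ge1$ because $L+1\le M\le n/m$. There are at most $m$ leader actions and at most $n/256$ decoys. We have $\lambda\ge cm\log M\ge cG_k$ and

$$\Gamma\ge\frac{c\,\omega_m}{L^2\sqrt{\log(L+1)}}\ge\frac{c\,\omega_m}{M}=c\,\omega_k.\qquad\square$$

### D.3 Lower Bound

We use the following coupling here and in Appendix E. Suppose that the leader's reward and the decoy columns are fixed, and that only the key columns depend on the secret. Let $p_s(x)$ be the probability that the follower plays a key, and let $\bar p=\mathbb E_sp_s$.

Given that a decoy is played, the law of the response does not depend on $s$. Run the algorithm against a follower restricted to the decoys. This *reference run* produces commitments $x_1,x_2,\dots$ that are independent of $s$. Flag round $t$ with probability $p_s(x_t)$. The true run can be coupled to make the same commitments up to and including the first flagged round, which is the first round in which it sees a key. For any time $\tau$ determined by the reference run, a union bound gives

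$$\mathbb P(\text{a key is played by round }\tau)\le\mathbb E\sum_{t\le\tau}\bar p(x_t).\tag{D.3}$$

If $\Lambda<C\log(mn)$, the lower bound in Theorem 2 is trivial. Otherwise take the lock of Lemma 8. Give the follower the rewards $\frac12+\frac14\psi_j$ for the decoys and $\frac12+\frac14(\kappa_s+\Gamma/2)$ for the key. The leader receives $1$ if the key is played and $0$ otherwise, so $J=p_s$.

By (a), at some commitment the odds of the key are at least $e^{\eta\Gamma/8}/n\ge1$. Hence $J^\star\ge1/2$. By (b), every $x$ satisfies

$$\bar p(x)\le e^{-\lambda}+e^{-\eta\Gamma/8}.$$

Let $T\le e^{c\Lambda}$ with $c$ small enough. By (D.3), the key appears within $T+1$ rounds with probability less than $1/6$. The expected regret, averaged over $s$, is therefore at least $T/2-T/6\ge T/4$.

For the sample complexity, treat the output $\hat x$ as the commitment of round $T+1$. Then $\mathbb EJ(\hat x)<1/6$. An output that is $1/4$-optimal with probability $2/3$ would have $\mathbb EJ(\hat x)\ge1/6$, a contradiction. □

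## E Proofs of Theorems 3 and 4

**Proof of Theorem 3.** The leader's actions are $(i,\sigma)\in[N]\times\{\pm1\}$, and the secret $\zeta$ is uniform on $\{\pm1\}^N$. Decoy $j\in[N]$ has reward $(3+\mathbb 1[i=j])/4$. The key has reward $\mathbb 1[\sigma=\zeta_i]$. The leader receives $1$ if the key is played and $0$ otherwise. With $w$ the marginal of $x$ on $i$, the odds of the key are

$$\frac{\exp(\eta\sum_ix_{i,\zeta_i})}{\sum_j\exp(\eta(3+w_j)/4)}.$$

The numerator is maximal exactly when $x$ is supported on the pairs $(i,\zeta_i)$. By strict convexity, the denominator is minimal exactly when $w$ is uniform. So the unique optimal commitment $x_\zeta$ is uniform on these pairs, and $J^\star\ge1/2$ for large $\eta$.

A greedy algorithm only plays commitments $x_{\zeta'}$. By Hoeffding's inequality, $\zeta$ agrees with a fixed $\zeta'$ in more than $5N/8$ places with probability at most $e^{-N/32}$. Hence $\bar p(x_{\zeta'})\le e^{-N/32}+e^{-\eta/8}\le2e^{-\eta/32}$. By (D.3), the key appears within $e^{\eta/32}/8$ rounds with probability at most $1/4$. This gives regret at least $T/4$.

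The upper bound follows from Theorem 1 with $\mathcal U=\{u\}$. The decoupling coefficients of this class are at most those of the tabular class. □

**Proof of Theorem 4.** Take the lock of Lemma 8, and put $\eta'=\eta/16$. Choose a small universal $c_0$, no larger than the constant $c$ in Theorem 2, such that

$$\varsigma:=e^{-c_0\Lambda}\ge n\big(e^{-\lambda}+e^{-\eta'\Gamma}\big).$$

For $T<1/\varsigma$, the games of Appendix D.3 with duplicated actions give regret $T/4$. So assume $1/\varsigma\le T\le e^{\eta/32}$. Set $\epsilon=(\varsigma T)^{-1/2}\le1$ and $V=\sqrt{T/\varsigma}=\epsilon T=1/(\epsilon\varsigma)$. Define $\theta$ by $e^{-\eta'\theta}=n\epsilon$. Then $|\theta|\le1$, because $T^{-1/2}\le n\epsilon\le n$ and $\eta\ge\Lambda\ge C\log n$.

*The game.* A leader action is $(a,i,\sigma)\in[m]\times[N]\times\{\pm1\}$. A follower action is $(b,j)\in[n]\times[N]$, where $b$ is a decoy or the key. Draw a uniform $\zeta\in\{\pm1\}^N$ independently of $s$. The follower's reward is $\frac12+\frac1{16}(\rho_b+\mathbb 1[i=j])$, where

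$$\rho_b=\psi_b(a)\ \text{ for a decoy},\qquad\rho_{\rm key}=\kappa_s(a)+\zeta_i\sigma-1-\theta.$$

The leader's reward is $\frac12(\mathbb 1[b={\rm key}]+\mathbb 1[i\ne j])$. All rewards lie in $[0,1]$.

For a commitment $x$, let $x'$ and $w$ be its marginals on $a$ and $i$, and let $y_i=\sum_{a,\sigma}\sigma x_{a,i,\sigma}$. The follower's reward is additive, so $b$ and $j$ are independent. The law of $j$ is $\mu_j\propto e^{\eta'w_j}$. With $p(x)$ the probability of the key,

$$J(x)=\tfrac12\big(p(x)+1-\langle w,\mu\rangle\big),\qquad\langle w,\mu\rangle=\frac1N+\frac1N\sum_{i<j}(w_i-w_j)(\mu_i-\mu_j).$$

Every term of the last sum is nonnegative.

*Two sources of regret.* Call $x$ *unbalanced* if $\max_iw_i>2/N$. In that case, the largest and smallest coordinates of $w$ alone give $\langle w,\mu\rangle\ge1/N+cN^{-3}$. Keeping $x'$ and making $(i,\sigma)$ uniform on the pairs $(i,\zeta_i)$ removes this excess and does not decrease $p$. So every unbalanced commitment has regret at least $cN^{-3}$.

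If in addition $x'$ attains the maximum in (a), the odds of the key are at least $\epsilon$. Hence every commitment $x$ has regret at least $\frac12(\epsilon/2-p(x))$.

*Information.* For every $x$,

$$p(x)\le n\epsilon\,e^{\eta'(\kappa_s-f)(x')}\,e^{\eta'(\langle\zeta,y\rangle-1)}.$$

Properties (a) and (b) give $\bar p(x)\le\epsilon\varsigma$. If $x$ is balanced, then $\|y\|_2^2\le2/N$, so $\mathbb P(\langle\zeta,y\rangle>1/2)\le e^{-N/16}$. In that case $\bar p(x)\le2\epsilon\varsigma e^{-\eta/32}$.

Let $\tau\le T$ be the last round up to which the reference run has made at most $V/8$ unbalanced commitments. Put $S=\sum_{t\le\tau}p(x_t)$. Then

$$\mathbb ES\le\epsilon\varsigma\big(V/8+2Te^{-\eta/32}\big)\le\tfrac18+2\varsigma\le\tfrac14.$$

By (D.3) and Markov's inequality, with probability at least $1/2$ no key appears by round $\tau$ and $S\le1$. On this event, if $\tau<T$, the true run makes more than $V/8$ unbalanced commitments. If $\tau=T$, its regret is at least $\frac12(V/2-1)$. Therefore

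$$\mathbb E\,{\rm Reg}(T)\ge cN^{-3}V=cN^{-3}e^{c_0\Lambda/2}\sqrt T\ge e^{c_0\Lambda/4}\sqrt T,$$

where the last step uses $\Lambda\ge C\log(mn(1+\eta))$. □
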